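# A short proof that acyclic networks can be balanced in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the weighted buffer assignment problem, an acyclic network with nonnegative integer arc lengths and nonnegative arc costs is to be balanced by adding integer buffers of least total cost. Boros, Hammer, Hartmann and Shamir solved it in $O(n\log n\,(m+n\log n))$ arithmetic operations for networks with $n$ vertices and $m$ arcs, by a reduction to Orlin's minimum cost flow algorithm. We give a short proof of this bound which assumes only shortest path algorithms. It uses a simplified form of Orlin's method, in which the supply at every vertex but one is met to the nearest integer. The proof covers nonrooted networks, where balance means time consistency, and upper bounds on the buffers. We add direct proofs that the largest buffer can be minimized in $O(mn)$ operations, and that minimizing the number of buffered arcs is NP-hard on planar networks.

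## 1. Introduction

An acyclic network with nonnegative integer arc lengths is *balanced* if the length of a directed path depends only on its endpoints. An arc may be lengthened by a nonnegative integer, its *buffer*, at a given nonnegative cost per unit. The weighted buffer assignment problem asks for the cheapest buffers which balance the network. It models the insertion of delays into a pipelined circuit so that the inputs of each processor arrive together.

Boros, Hammer and Shamir [4] solved the problem for rooted networks with unit costs. The main theorem of Boros, Hammer, Hartmann and Shamir [3, Theorem 2.2] gives the bound $O(n\log n\,(m+n\log n))$ for general nonnegative costs. Their proof uses linear programming duality and total unimodularity to obtain a transshipment problem, and takes the running time from Orlin's theorem [12]. Most of a complete proof therefore lies in the analysis of Orlin's algorithm.

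That analysis is presented in [2, Section 10.7] and [10, Section 9.5], and has been formally verified in [1]. The textbook versions pair surplus vertices with deficit vertices, using different thresholds at the two ends of an augmenting path. They maintain components of arcs with large flow, move excess to a representative of each component, and bound the later changes of flow to show that these arcs remain usable.

Here we use a single threshold. An integer flow meets each supply to within $1/2$, except at one vertex which absorbs all rounding errors. Each vertex can then be corrected separately, by one unit of flow, and a vertex with small supply needs no correction after scaling. A cut argument replaces the bound on later changes of flow. Since the buffers are updated directly, contractions are never undone, and neither the duality theorem nor total unimodularity is invoked. We prove the following results of [3].

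- The weighted problem is solvable in $O(n\log n\,(m+n\log n))$ operations, and the unit cost problem in $O(mn\log n)$. For nonrooted networks, balance is replaced by time consistency, as in [3].
- Both bounds remain valid when the buffers have upper bounds.
- The largest buffer on a prescribed set of arcs can be minimized in $O(mn)$ operations.
- Minimizing the number of buffered arcs is NP-hard on planar networks. Our reduction uses only the lengths $0,1,2$.

The ingredients of the main proof are known. Scaling is due to Edmonds and Karp [5], and the fixing of tight constraints to Tardos [14]. Contracting arcs with large flow and charging $O(\log n)$ augmentations to each vertex are Orlin's ideas [12]. Augmentation from a fixed root appears in Orlin, Plotkin and Tardos [13]. Closest in spirit is the generalized flow algorithm of Olver and Végh [11], which keeps an integer flow that meets rescaled demands only approximately. Our contribution is the arrangement of these ideas into three rules with a short analysis.

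Section 2 contains the whole proof of the main theorem. Sections 3 and 4 extend it to nonrooted graphs, unit costs and upper bounds. Sections 5 and 6 treat the other two objectives by separate arguments, and Section 7 closes with some remarks.

## 2. The weighted problem

Let $G=(V,E)$ be an acyclic digraph with $n\ge2$ vertices and $m$ arcs. As in [3], arcs are ordered pairs, so $m<n^2$. Isolated vertices are discarded. Each arc $(i,j)$ has an integer length $w_{ij}\ge0$ and a cost $q_{ij}\ge0$. The graph is *rooted* if some vertex $t$ is reachable from all vertices, or reaches all vertices.

We use one outside result: in a digraph with $n$ vertices, $m$ arcs and nonnegative lengths, shortest paths from a given vertex can be found in $O(m+n\log n)$ operations [6].

For rooted $G$, the problem has the following formulation [3, 4]:

$$
\begin{aligned}
\min\quad &\sum_{(i,j)\in E}q_{ij}x_{ij},\\
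\text{s.t.}\quad &x_{ij}=d_i-d_j-w_{ij}\ge0,\quad (i,j)\in E,\\
&d_v\text{ integer},\quad v\in V.
\end{aligned}\tag{2.1}
$$

Indeed, such buffers give every path from $u$ to $v$ the length $d_u-d_v$. Conversely, in a balanced network let $d_v$ be the common length of the paths from $v$ to $t$, or minus that of the paths from $t$ to $v$. We solve (2.1) without further use of the root.

We first make the graph strongly connected. Put $W=\max w_{ij}$, and call $d$ *narrow* if its entries differ by at most $nW$. Any feasible $d$ can be made narrow without increasing a buffer: whenever two consecutive values differ by more than $W$, lower all labels above the gap until the gap equals $W$. Arcs cross the gap only downwards, and these arcs still have $d_i-d_j\ge W$.

Now add a directed cycle of $n$ new arcs through all vertices, each of length $-nW$ and cost $0$, and call the resulting graph $H$. The new constraints exclude no narrow $d$, so it suffices to solve (2.1) on $H$. Let $d^0_v$ be the greatest length of a path of $G$ starting at $v$, the empty path included. These labels are feasible and narrow, and are found in $O(m)$ operations in reverse topological order. Let $x^0$ be their buffers on $H$.

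A *shift* of an arc vector $x$ is a vector $x^p$ given by $x^p_{ij}=x_{ij}+p_i-p_j$, with $p$ integer. Our task is to find an *optimal shift* of $x^0$, that is, a nonnegative shift of least cost. One exists, because only finitely many values of the cost lie below any bound.

For an arc vector $z$, let $\partial z(v)$ be its sum over the arcs leaving $v$ minus its sum over the arcs entering $v$. For a vertex set $U$, write $\partial z(U)=\sum_{v\in U}\partial z(v)$. The entries of $\partial z$ sum to zero, and

$$z\cdot x^p=z\cdot x+\sum_v p_v\,\partial z(v).\tag{2.2}$$

Given an integer vector $x\ge0$, a *flow for $x$* is an integer arc vector $y\ge0$ which vanishes wherever $x$ is positive. We regard $\partial q$ as the vector of supplies, and call

$$\varepsilon=\partial q-\partial y$$

the *error*. Fix any vertex $r$, and call the other vertices *ordinary*. The next two lemmas hold in $H$ and in every graph obtained from $H$ by identifying vertices. The first is the usual shortest path augmentation.

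**Lemma 2.1.** *Let $y$ be a flow for $x$, and let $s\ne t$ be vertices. In $O(m+n\log n)$ operations one can find a nonnegative shift $x'$ of $x$ and a flow $y'$ for $x'$ such that $\partial y'-\partial y$ is $1$ at $s$, $-1$ at $t$ and $0$ elsewhere.*

**Proof.** Give each arc $(i,j)$ the length $x_{ij}$, and if $y_{ij}>0$ add a reverse arc $(j,i)$ of length $0$. Let $p_v$ be the distance from $s$ to $v$, which is finite by strong connectivity, and put $x'=x^p$. Then $x'\ge0$. If $y_{ij}>0$, then $x_{ij}=0$ and $p_i=p_j$, so $x'_{ij}=0$. Also, $x'$ vanishes on the original arcs of a shortest simple path from $s$ to $t$. Obtain $y'$ by adding $1$ to $y$ on these arcs and subtracting $1$ on the arcs whose reverses the path uses. □

We call this operation *sending a unit* from $s$ to $t$.

**Lemma 2.2.** *Let $y$ be a flow for $x$ with $|\varepsilon(v)|\le1/2$ at all ordinary vertices. If $y_{ij}\ge n$, then every optimal shift of $x$ vanishes on $(i,j)$.*

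**Proof.** Suppose that $x^p$ is optimal and $x^p_{ij}>0$. Since $x_{ij}=0$, the arc $(i,j)$ leaves the set $U=\{v:p_v\ge p_i\}$.

On arcs leaving $U$ we have $x^p\ge x+1\ge1$, so lowering $p$ by $1$ on $U$ gives another nonnegative shift. By optimality and (2.2), $\partial q(U)\le0$. On arcs entering $U$ we have $x>x^p\ge0$, and hence $y=0$. Thus $\partial y(U)\ge y_{ij}\ge n$, and $\varepsilon(U)\le-n$.

But the errors sum to zero, and either $U$ or its complement consists of ordinary vertices. Hence $|\varepsilon(U)|\le n/2$, a contradiction. □

The procedure is the following.

**algorithm** Round and Double;
**begin**

Set $x:=x^0$, $y:=0$ and $q:=q/(1+2\sum_e q_e)$.

**while** $\partial q\ne0$, apply the first rule that is applicable:

1. *Push.* If an ordinary vertex $v$ has $|\varepsilon(v)|>1/2$, send a unit from $v$ to $r$ when $\varepsilon(v)>0$, and from $r$ to $v$ otherwise.
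2. *Contract.* If an arc $e$ with distinct ends has $y_e\ge n$, identify its ends. Keep all arcs, including loops, with their values of $q,x,y$. If one end was $r$, the new vertex is $r$.
3. *Scale.* If $\partial y\ne0$, double $q$ and $y$. Otherwise divide $q$ by $\max_{v\ne r}|\partial q(v)|$.

Output $x$ on the arcs of $G$.

**end**

Every rule keeps $x$ nonnegative and integer, and keeps $y$ a flow for $x$. The divisor in rule 3 is positive, since $\partial q$ is nonzero and sums to zero.

**Lemma 2.3.** *The algorithm stops after $O(n\log n)$ applications of the rules.*

**Proof.** There are fewer than $n$ contractions. Counting the result of each as a new vertex, fewer than $2n$ vertices ever exist.

At the start, and just before any contraction or scaling, all ordinary vertices have $|\varepsilon|\le1/2$. Just after a contraction or scaling they have $|\varepsilon|\le1$: a contraction adds two errors, a doubling doubles them, and after a division $\varepsilon=\partial q$. So in the run of pushes that follows, each vertex is pushed at most once. After a contraction only the new vertex can be pushed. It remains to count the scalings and the pushes that follow them.

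Call an ordinary vertex $v$ *active* at a scaling if $|\partial q(v)|>1/2$ just after it. If $\partial y(v)=0$ at that scaling, then $\varepsilon(v)=\partial q(v)$, so $v$ is pushed only if it is active. If $\partial y(v)\ne0$, then integrality gives $|\partial q(v)|\ge1/2$ before the doubling, so $v$ is active. Thus every pushed vertex is active. Moreover, every scaling has an active vertex: at a doubling some ordinary vertex has $\partial y(v)\ne0$, and after a division some ordinary vertex has $|\partial q(v)|=1$.

It therefore suffices to show that each vertex $v$ is active $O(\log n)$ times. While $v$ exists, $\partial q(v)$ changes only at scalings. Each scaling multiplies it by at least $2$, because the divisor in rule 3 equals $\max_{u\ne r}|\varepsilon(u)|\le1/2$. On the other hand, rule 2 was not applicable, so just after the scaling $y_e<2n$ on all arcs other than loops. At that moment

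$$|\partial q(v)|\le|\partial y(v)|+1\le2n(m+n)+1=O(n^3).$$

A number greater than $1/2$ can be doubled only $O(\log n)$ times within this bound. □

**Theorem 2.4.** *The algorithm solves (2.1), and hence the weighted buffer assignment problem on rooted acyclic graphs, in $O(n\log n\,(m+n\log n))$ arithmetic operations.*

**Proof.** No rule changes the set of optimal shifts. A push replaces $x$ by one of its shifts, and a scaling multiplies the objective by a positive number. Contracting $(i,j)$ retains exactly the shifts with $p_i=p_j$. These are the shifts that vanish on $(i,j)$, and by Lemma 2.2 they include all optimal ones.

At the end $\partial q=0$, so by (2.2) all remaining shifts have the same cost, and $x$ is optimal. Each rule takes $O(m+n\log n)$ operations, and Lemma 2.3 gives the bound. □

For rational costs all numbers have polynomial size, so the algorithm is strongly polynomial. Indeed, shifts preserve the sum around each directed cycle of $H$, whence $x_e\le\sum_f x^0_f$. An entry of $y$ is at most doubled or increased by $1$ in each step. Finally, $q$ is always the input vector times $2^k/c$, where $k=O(n\log n)$ and $c$ is the initial divisor or a signed sum of input costs.

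## 3. Nonrooted graphs and unit costs

For graphs without a root, the requirement in [3] is *time consistency*: there must be real labels $d$ with $d_i-d_j=w_{ij}+x_{ij}$ on all arcs. Rounding the labels down preserves these integer differences, so the problem is again (2.1).

**Theorem 3.1.** *On any acyclic graph, cheapest time consistent buffers can be found in $O(n\log n\,(m+n\log n))$ operations. If all costs equal $1$, then $O(mn\log n)$ operations suffice.*

**Proof.** Theorem 2.4 gives the first claim, and also the second when $m\ge n\log n$.

For unit costs and $m<n\log n$, leave $q$ unscaled, start from $x=x^0$ and $y=0$, and apply only rule 1. The errors are integers whose absolute values initially sum to at most $2m$. Hence $\partial y=\partial q$ after at most $2m$ pushes. By (2.2), every nonnegative shift $x'$ then satisfies

$$q\cdot x'-q\cdot x=y\cdot x'-y\cdot x=y\cdot x'\ge0.$$

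So $x$ is optimal, and the work is $O(m(m+n\log n))=O(mn\log n)$. □

## 4. Bounded buffers

Suppose that we also require $w_{ij}+x_{ij}\le u_{ij}$, with $u_{ij}$ integer. As in [3], this is the constraint of (2.1) for an extra arc $(j,i)$ of length $-u_{ij}$ and cost $0$. Only the starting point needs attention. We use the Bellman–Ford algorithm, which in $O(mn)$ operations either detects a cycle of positive length or finds the greatest length of a path starting at each vertex [2, Chapter 5].

**Proposition 4.1.** *With upper bounds on the buffers, feasibility can be decided in $O(mn)$ operations, and both bounds of Theorem 3.1 remain valid.*

**Proof.** If the enlarged graph has a positive cycle, summing the constraints around it shows infeasibility. Otherwise the longest path labels $d^0$ are feasible and lie in $[0,nW]$, so they are narrow. Making a solution narrow increases no buffer of $G$, and therefore respects the upper bounds. We may thus add the cycle of Section 2 and proceed as before, with at most $2m+n$ arcs. □

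## 5. Minimizing the largest buffer

Given $F\subseteq E$, call an integer $z\ge0$ *attainable* if there are integer labels $d$ with

$$d_i-d_j\ge w_{ij}\quad\text{on }E,\qquad d_i-d_j\le w_{ij}+z\quad\text{on }F.\tag{5.1}$$

The min-max problem asks for the least attainable $z$ and its labels. In [3] it is solved by rounding the output of the cycle ratio algorithm of Hartmann and Orlin [8]. The argument below is Karp's [9], which also underlies [8]. Applying it directly to integer $z$ makes duality and the rounding of labels unnecessary.

For each $(i,j)\in F$ add a *back arc* $(j,i)$ of length $-w_{ij}$. Let $D_k(v)$ be the greatest length of a walk from $v$, possibly empty, with at most $k$ back arcs. It is finite because $G$ is acyclic, and

$$D_k(v)=\max\Big\{0,\ \max_{(v,j)\in E}\big(w_{vj}+D_k(j)\big),\ \max_{(i,v)\in F}\big(D_{k-1}(i)-w_{iv}\big)\Big\},\tag{5.2}$$

where the last term is omitted for $k=0$.

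**Theorem 5.1.** *The least attainable integer is the ceiling of*

$$\lambda=\max_{v\in V}\ \min_{0\le k<n}\frac{D_n(v)-D_k(v)}{n-k}.$$

*It can be found, together with labels satisfying (5.1), in $O(mn)$ operations.*

**Proof.** Clearly $\lambda\ge0$. For an integer $z\ge\lambda$, put $d_v=\max_{0\le k\le n}(D_k(v)-kz)$. By the definition of $\lambda$, the maximum is attained at some $k<n$. For $(i,j)\in E$, (5.2) gives $d_i\ge w_{ij}+d_j$. For $(i,j)\in F$, choose $k<n$ attaining $d_i$. Then

$$d_j\ge D_{k+1}(j)-(k+1)z\ge d_i-w_{ij}-z.$$

So $z$ is attainable.

Conversely, let $z$ be attainable. Summing (5.1) shows that a closed walk with $c$ back arcs has length at most $cz$. Fix $v$ and take a walk attaining $D_n(v)$. If it has fewer than $n$ back arcs, then $D_n(v)-D_{n-1}(v)=0\le z$. Otherwise it repeats a vertex, and so contains a closed subwalk, which has $c\ge1$ back arcs since $G$ is acyclic. Deleting this subwalk gives $D_n(v)-D_{n-c}(v)\le cz$. Hence $\lambda\le z$.

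Finally, each of $D_0,\dots,D_n$ is computed from (5.2) in $O(m)$ operations, in reverse topological order. Finding $\lambda$ and $d$ takes a further $O(n^2)=O(mn)$ operations. □

## 6. The number of buffered arcs

The decision problem MINIMUM ARC-COST BALANCING asks whether an acyclic network can be made time consistent with at most $B$ positive buffers. Its hardness is proved in [3] through Steiner trees, circulations and planar duality. We use instead a local replacement, starting from the NP-completeness of deciding whether a planar graph is 3-colorable [7].

**Theorem 6.1.** MINIMUM ARC-COST BALANCING *is NP-complete, even for planar networks with lengths in $\{0,1,2\}$.*

**Proof.** The set of unbuffered arcs is a certificate. Once it is given, the conditions on $d$ are difference constraints, which can be tested as in Section 4.

Take a planar graph with $\ell$ edges. Replace each edge $uv$ by four new vertices $a_s$, $s\in\{-2,-1,1,2\}$, each with an arc $(u,a_s)$ of length $\max(s,0)$ and an arc $(v,a_s)$ of length $\max(-s,0)$. The network is planar and acyclic. Put $B=3\ell$.

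Both arcs into $a_s$ can be unbuffered only if $d_u-d_v=s$. So each edge accounts for at least three buffered arcs, and for at least four unless $d_u-d_v\in\{\pm1,\pm2\}$. If at most $B$ arcs are buffered, then $\lfloor d_v\rfloor\bmod3$ is therefore a proper coloring.

Conversely, use a proper coloring by $0,1,2$ as the labels of the old vertices, and give each new vertex the largest label its two arcs allow. Then $a_s$ has no buffered arc if $s=d_u-d_v$, and exactly one otherwise. This gives $3\ell$ buffered arcs. □

## 7. Concluding remarks

The count in Lemma 2.3 rests on rounding to the nearest integer. A supply of absolute value below $1/2$ is rounded to zero, even if it arose from the near cancellation of two large supplies in a contraction. It causes no work at later scalings until it has grown to $1/2$. From then on, its vertex survives only $O(\log n)$ scalings.

The algorithm does not return an optimal transshipment in the original graph, since the buffer problem does not ask for one. The running times proved here equal those of [3], and we claim no improvement in them.
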